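# Explanatory learning with universal approximation: a short proof

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A learner that receives random examples of an unknown function can be asked for two things. It may be asked to settle eventually on one correct program, or to guarantee that each of its hypotheses probably has a prescribed accuracy. These demands pull in different directions: the obvious way to improve a hypothesis is to change it, but convergence allows only finitely many changes.

Menzel and Stephan [3, Theorem 4.6] determined when both demands can be met. Ex-learning of a class can be combined with approximation of all total functions exactly if the class has a *weakly consistent* Ex-learner. Their proof, the only earlier one known to us, needs substantial machinery in each direction. To extract a weakly consistent learner, it tracks the probabilities of competing hypotheses, uses separate thresholds for keeping and for adopting a hypothesis, and then excludes oscillation. For the converse, it builds a universal approximator from repeated Chernoff tests and runs a sharpened version of it alongside the given learner.

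We prove the same theorem without this machinery, using two observations.

- It is enough to *refute* candidate programs by a test whose verdict is permanent. The first unrefuted candidate cannot oscillate. If the $i$-th candidate is patched at the arguments below $i$, only finitely many candidates can err at a given argument, and this gives weak consistency.
- No statistical test is needed for approximation. The largest of the first $(n+1)^2$ arguments tells the learner up to which point its $n$-th hypothesis should be correct.

Several ingredients are borrowed. Taking the first unrefuted candidate is Gold's identification by enumeration [2], and merging countably many refutable strategies is in the spirit of Minicozzi's union theorem [4]. Patching is standard [1,3]. Simulating a probabilistic learner by computing the probabilities of its finite runs is familiar from Pitt [5]. It is also done in [3], with a fixed distribution and geometrically decreasing thresholds. The use of the sample maximum is the idea behind Wilks' tolerance limits [6]. Finally, lines 2 and 3 of our second algorithm are adapted from [3]. The proof does not rely on any result from these papers.

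Throughout, $\mathbb N=\{0,1,\ldots\}$, and $\varphi$ is a fixed acceptable numbering of the partial recursive functions. The letter $f$ denotes a total function from $\mathbb N$ to $\mathbb N$, which need not be computable. When $f$ is understood, a program $e$ is *correct at* $x$ if $\varphi_e(x)$ is defined and equals $f(x)$. From a program $c$ and a list $y_0,\ldots,y_{i-1}$ one can compute a program $\mathrm{patch}(c;y_0,\ldots,y_{i-1})$ which returns $y_x$ for $x<i$ and behaves like $c$ for $x\ge i$.

Sections 2 and 3 give the definitions, all taken from [3], and one elementary estimate. Section 4 contains the theorem and its proof.

## 2 Learning in the Limit

A *sample* of $f$ is a finite sequence $((x_1,f(x_1)),\ldots,(x_m,f(x_m)))$. Thus the samples of total functions are the unambiguous sequences of [3]. A sample *covers* $t$ if all of $0,\ldots,t$ occur among its arguments. An infinite sequence of arguments is *valid* if every natural number occurs in it.

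**Definition 2.1 (Learner).** A **learner** is a partial computable map $L:(\mathbb N\times\mathbb N)^*\to\mathbb N\cup\{?\}$ whose domain is closed under taking prefixes. Its outputs in $\mathbb N$ are called **hypotheses**.

Given $f$ and arguments $x_1,x_2,\ldots$, the output *at time* $m\ge0$ is the value of $L$ on the first $m$ examples. The hypotheses are numbered $e_0,e_1,\ldots$ in order of appearance. In particular, $e_n$ cannot appear before time $n$.

**Definition 2.2 (Ex-Learning).** $L$ **Ex-learns** $f$ on a sequence of arguments if it outputs infinitely many hypotheses, almost all of which equal a single program for $f$. It **Ex-learns** a class $S$ if it Ex-learns each $f\in S$ on every valid sequence.

**Definition 2.3 (Weak Consistency).** $L$ is **weakly consistent** if there are numbers $b_x\ge x$ with the following property: for every $x$, every $f$ and every sample $\sigma$ of $f$ that covers $b_x$, the output $L(\sigma)$ is a hypothesis which is correct at $x$.

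The map $x\mapsto b_x$ is not required to be computable.

## 3 Random Examples

A probability distribution $pr$ on $\mathbb N$ is *fair* if every point has positive probability. The arguments $x_1,x_2,\ldots$ are drawn independently according to $pr$, and $P$ denotes the resulting measure on sequences. If $pr$ is fair, the sequence is valid with probability 1. The error of a program $e$ is

$$D_{pr}(f,\varphi_e)=pr(\{x: e\text{ is not correct at }x\}).$$

For a sequence of arguments, put

$$t_n=\max\{x_1,\ldots,x_{(n+1)^2}\}.$$

**Fact 3.1 (The Sample Maximum).** *For all $pr$ and $n$, the event $G_n$ that $pr(\{x:x>t_n\})<\frac1{n+1}$ has probability greater than $\frac n{n+1}$.*

**Proof.** Let $q$ be least with $pr(\{x:x>q\})<\frac1{n+1}$. By minimality, $pr(\{x:x<q\})\le1-\frac1{n+1}$. The event $G_n$ fails only if $t_n<q$, which has probability at most

$$\Bigl(1-\frac1{n+1}\Bigr)^{(n+1)^2}\le\exp(-(n+1))<\frac1{n+1}.\qquad\square$$

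## 4 Combining Ex-Learning with Universal Approximation

**Definition 4.1 (Combining [3, Definition 4.1]).** $L$ **combines Ex-learning of $S$ with universal approximation** if the following holds for every fair $pr$.

- Each $f\in S$ is Ex-learned by $L$ with probability 1.
- For each $n$ there is a number $s_{pr,n}$ such that, for every total $f$, with probability greater than $\frac n{n+1}$ the hypothesis $e_n$ appears by time $s_{pr,n}$ and satisfies $D_{pr}(f,\varphi_{e_n})<\frac1{n+1}$.

**Theorem 4.2 (Menzel and Stephan [3, Theorem 4.6]).** *Let $S$ be a class of total functions. Then (1) and (2) are equivalent.*

(1) *Some learner combines Ex-learning of $S$ with universal approximation.*

(2) *Some weakly consistent learner Ex-learns $S$.*

**Proof.** In each direction we turn the given learner $L$ into a new learner $M$. We describe $M$ on samples. On all other inputs it outputs ?.

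**(1) ⇒ (2).** Fix the distribution $pr(\{x\})=2^{-x-1}$ and write $s_n$ for $s_{pr,n}$.

First, $L$ is defined on every sample $\sigma$ of every $f$. Otherwise, with the positive probability that the data begin with $\sigma$, no $e_n$ with $n\ge|\sigma|$ would appear. For large $n$ this contradicts Definition 4.1.

Let $c_0,c_1,\ldots$ be a computable list in which every program occurs infinitely often. Think of the number $i$ as the claim that, with probability at least $2^{-i}$, all hypotheses from time $i$ on equal $c_i$. To test this claim for a given $f$, let $R_{i,r}$ be the following event:

> At some time $m$ with $i\le m\le r$ and $x_1,\ldots,x_m<r$, the learner $L$ outputs a hypothesis other than $c_i$.

Say that $i$ is *refuted at level $r$* if $P(R_{i,r})>1-2^{-i}$. This can be decided from $i$, $r$ and $f(0),\ldots,f(r-1)$. Indeed, the event depends only on the tuple $(\min(x_1,r),\ldots,\min(x_r,r))$, so its probability is a finite sum of rationals, found by running $L$ on samples with arguments below $r$. Since $R_{i,r}\subseteq R_{i,r+1}$, a refutation persists at all higher levels.

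The test has two further properties.

**(a)** *If $f\in S$, then some $i$ is never refuted.*

With probability 1 there is a pair $(c,k)$ such that all hypotheses from time $k$ on equal $c$. There are only countably many pairs, so for some fixed pair this event has probability $\delta>0$. Choose $i\ge k$ with $c_i=c$ and $2^{-i}\le\delta$. Then $P(R_{i,r})\le1-\delta\le1-2^{-i}$ for all $r$.

**(b)** *Given $x$, put $n=2^{x+1}$ and $b_x=x+s_n$. For every total $f$, if $i\le x$ and $c_i$ is not correct at $x$, then $i$ is refuted at every level $r>b_x$.*

With probability greater than $\frac n{n+1}>1-2^{-x-1}$, the hypothesis $e_n$ appears by time $s_n$ and has error less than $\frac1{n+1}<pr(\{x\})$. In that case it is correct at $x$, so it differs from $c_i$. Its time of appearance $m$ satisfies $i\le n\le m\le s_n\le r$. Hence $R_{i,r}$ occurs unless one of $x_1,\ldots,x_{s_n}$ is at least $r$. This exception has probability at most $s_n2^{-r}\le2^{-x-1}$. Therefore $P(R_{i,r})>1-2^{-x}\ge1-2^{-i}$.

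On a sample $\sigma$ of $f$, let $M$ proceed as follows.

1: Let $r$ be the least number that is not an argument in $\sigma$.

2: Let $i$ be the least number below $r$ that is not refuted at level $r$. If there is none, let $i=r$.

3: Output $\mathrm{patch}(c_i;f(0),\ldots,f(i-1))$.

Suppose that $\sigma$ covers $b_x$, so that $r>b_x\ge x$. If $x<i$, the patch makes the output correct at $x$. Otherwise $i\le x<r$, so $i$ is not refuted at level $r$. By (b), $c_i$ is then correct at $x$, and so is the output. Thus $M$ is weakly consistent.

Now take $f\in S$ and a valid sequence, so that $r$ tends to infinity. Since refutations persist, line 2 eventually always selects the least $i$ that is never refuted, which exists by (a). From then on $M$ outputs one fixed program. By weak consistency, this program is correct at every $x$. Thus $M$ Ex-learns $S$.

**(2) ⇒ (1).** Let $L$ be a weakly consistent Ex-learner of $S$, with bounds $b_x$. It is defined on all samples, because every sample extends to one that covers $b_0$.

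On a sample $\sigma$ of $f$ of length $m$, let $M$ proceed as follows, where $n$ is the number of hypotheses $M$ has output before time $m$.

1: If $m<(n+1)^2$, or $\sigma$ does not cover $t_n$, or $L(\sigma)={?}$, output ?. Otherwise put $c=L(\sigma)$ and continue.

2: If $c\ge n$, output $\mathrm{patch}(c;f(0),\ldots,f(t_n))$.

3: If $c<n$, run $c$ for $m$ computation steps on each $x\le t_n$. Output $c$ if each of these runs returns $f(x)$, and output ? otherwise.

By construction, the hypothesis $e_n$ of $M$ is correct at all $x\le t_n$ whenever it appears. We next bound the time of its appearance.

**(c)** *For every valid sequence and every $n$ there is a time $m_n$, independent of $f$, by which $M$ has output $e_n$.*

We use induction on $n$. Choose $m_n\ge(n+1)^2$, with $m_n>m_{n-1}$ if $n>0$, so large that

- the first $m_n$ arguments include all numbers up to $\max\{b_x:x\le t_n\}$;
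- each of the finitely many halting computations $\varphi_c(x)$ with $c<n$ and $x\le t_n$ takes at most $m_n$ steps.

These conditions do not involve $f$. If $e_n$ has not appeared before time $m_n$, then exactly $n$ hypotheses precede that time. By the first condition, the sample at time $m_n$ covers $t_n$, and $L$ outputs on it a hypothesis $c$ that is correct at all $x\le t_n$. So either line 2 applies or, by the second condition, the check in line 3 succeeds. In both cases $M$ outputs $e_n$, which proves (c).

Take $f\in S$ and a valid sequence, on which $L$ converges to a program $c$ for $f$. By (c), $M$ outputs infinitely many hypotheses. Once $L$ has converged and $n>c$, they all come from line 3 and equal $c$. So $M$ Ex-learns $f$ on every valid sequence, and hence with probability 1 under every fair distribution.

Finally, fix a fair $pr$ and $n$. Let $A_s$ be the set of argument sequences on which, for every total $f$, the learner $M$ outputs $e_n$ by time $s$. This set depends only on $x_1,\ldots,x_s$, so it is measurable. The sets $A_s$ increase with $s$, and by (c) their union contains all valid sequences. Hence $P(A_s)\to1$, and by Fact 3.1 we can choose $s=s_{pr,n}$ with

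$$P(A_s\cap G_n)>\frac n{n+1}.$$

On $A_s\cap G_n$, for every total $f$, the hypothesis $e_n$ appears by time $s$ and

$$D_{pr}(f,\varphi_{e_n})\le pr(\{x:x>t_n\})<\frac1{n+1}.\qquad\square$$

**Remark 4.3 (Positive Probability Suffices).** The first half of the proof uses only one distribution, and (a) needs only that $L$ converges on each $f\in S$ with positive probability. The second half produces a learner that succeeds on every valid sequence. So "with probability 1" in Definition 4.1 can be replaced by "with positive probability" or by "on every valid sequence" without changing the learnable classes.

**Remark 4.4 (Approximation on a Class).** Let $C\supseteq S$ be a class of total functions, and restrict $f$ to $C$ in Definitions 2.3 and 4.1. The same proof gives the corresponding equivalence, because on a sample of $f$ both constructions call $L$ only on samples of $f$. The learner $M$ may now be partial. Running it first on all prefixes of its input keeps its domain closed under prefixes. The case $C=S$ is the variant stated in [3, Remark 4.11].
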